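# Mutual Information of Noisy Rectifier Networks at Infinite Width: a Phase Transition at the He Initialisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information that a noisy random network retains about its input was studied in [20, 21] through a Gaussian lower bound, for odd activation functions. Here the mutual information itself is analysed for rectifiers. Inputs, weights, biases and noise are Gaussian, all layers have the same width, and the width tends to infinity before the depth. For ReLU, leaky ReLU, ELU and softplus, a positive amount of information per neuron survives at infinite depth if and only if the weight variance is strictly above the He value. At the He value the information decays as a stretched exponential in the depth, with exponent $2/3$. Just above it, the surviving information is smaller than every power of the distance to the threshold. The leading constants in both exponents are determined. The proofs use a variational formula, established here for Lipschitz activations and arbitrary correlations between the values of a weight in different layers, so the results also hold for recurrent networks.

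**Keywords** Neural Network Initialisation, Mutual Information, Edge of Chaos, Phase Transition

## 1 Introduction

The theory of initialisation asks how the variances of the weights and biases determine what a deep network passes on from its input. The model considered here is that of [20, 21],

$$\mathbf h^{(1)}=\mathbf W^{(1)}\mathbf x+\mathbf b^{(1)}+\mathbf n^{(1)},\qquad \mathbf h^{(\ell)}=\mathbf W^{(\ell)}\phi(\mathbf h^{(\ell-1)})+\mathbf b^{(\ell)}+\mathbf n^{(\ell)}. \tag{1}$$

All layers have width $n$, the input is $\mathbf x\sim\mathcal N(\mathbf 0,\sigma_x^2\mathbf I)$, and the noise vectors $\mathbf n^{(\ell)}\sim\mathcal N(\mathbf 0,\sigma_n^2\mathbf I)$ are independent. The sequences $(\mathbf W^{(\ell)}_{ij})_\ell$ are centred Gaussian and i.i.d. over $(i,j)$, with variances $\sigma_w^2/n$ and arbitrary fixed correlations between layers. Independent layers give a feed-forward network, and equal layers give a recurrent one. The bias sequences $(\mathbf b_i^{(\ell)})_\ell$ are defined likewise, with variances $\sigma_b^2$. Input, noise, weights and biases are mutually independent, with $\sigma_x,\sigma_w,\sigma_n>0$ and $\sigma_b\ge0$.

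Writing $\mathcal W$ for the weights and biases, the quantities of interest are

$$i_L=\lim_{n\to\infty}\frac1n I(\mathbf x;\mathbf h^{(L)}\mid\mathcal W),\qquad i_\infty=\lim_{L\to\infty}i_L. \tag{2}$$

The first limit is shown to exist in Theorem 2.2, and the second exists by data processing.

The geometric theory of [14, 19] singles out the edge of chaos as the place to initialise. For ReLU this is the choice $\sigma_w^2=2$ of He et al. [10], at which the correlation of two noiseless signals approaches one at rate $L^{-2}$ [9]. The work in [15] showed that additive noise destroys the fixed point of the variance at this initialisation. These results concern variances and correlations. Recovery of the input of a ReLU network under norm-bounded noise was considered in [22].

The work in [20, 21] asked whether the edge of chaos is also distinguished by the Shannon information. For odd activations it approximated a Gaussian lower bound, whose maximum for tanh was observed to approach the edge of chaos. The exact dependence on depth was left open.

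At fixed depth and for independent layers, the information is given by the replica formula of [11, 16]. That formula was proved for one layer in [2], for two in [6], and for any number of layers with bounded inputs and bounded smooth activations in [3]. It is an optimisation problem whose dimension grows with $L$, and these works do not determine its behaviour at large depth.

Here the large-depth behaviour is determined for rectifiers. In the case of ReLU without bias, at every fixed noise level,

$$i_\infty>0\iff\sigma_w^2>2 .$$

With $c_0=(3/\pi^2)^{1/3}$, the behaviour at and near the threshold is

$$\log\frac1{i_L}\sim\frac{3c_0}2L^{2/3}\quad(\sigma_w^2=2,\ L\to\infty),\qquad \log\frac1{i_\infty}\sim\frac{2\pi c_0}{\sqrt3}\Big(\frac{\sigma_w^2}2-1\Big)^{-2/3}\quad(\sigma_w^2\downarrow2).$$

For ReLU the edge of chaos therefore does not maximise the information at large depth. It is the boundary of the phase in which information survives.

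### 1.1 Outline and main contributions

Section 2 gives a formula for $i_L$ that holds for every nonconstant Lipschitz activation and does not depend on the correlations between layers; see Theorem 2.2. Section 3 contains the main results. Theorem 3.1 characterises the rectifier networks with $i_\infty>0$. Theorem 3.2 gives the critical behaviour under a further condition satisfied by ReLU, leaky ReLU, ELU and softplus. These two theorems are proved in Appendix A, and Theorem 2.2 is proved in Appendix B.

## 2 A Formula for the Mutual Information

### 2.1 The information in one neuron

For a square-integrable random vector $S$ and a $\sigma$-field $\mathcal D$, let

$$\mathsf J(S\mid\mathcal D)=I(S;S+\zeta\mid\mathcal D)=\mathsf h(S+\zeta\mid\mathcal D)-\mathsf h(\zeta),$$

where $\zeta$ is an independent standard Gaussian vector and $\mathsf h$ is differential entropy. The letters $Z,Z_0,Z_1,\dots$ denote independent standard Gaussian variables. For a Lipschitz function $F$, possibly vector-valued, and $u\in[0,1]$, put

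$$H=\sqrt{1-u}\,Z_0+\sqrt u\,Z_1,\qquad y=F(H)+\zeta,\qquad \mathcal J_u(F)=\mathsf J(F(H)\mid Z_0). \tag{3}$$

This is the information gained by observing a neuron when a fraction $u$ of the variance of its pre-activation is unknown. The following lemma is a form of a convexity property used in [2].

**Lemma 2.1.** *The function $u\mapsto\mathcal J_u(F)$ is continuous, nondecreasing and concave. For $0<u<1$, the function $j=2\partial_u\mathcal J_u(F)$ satisfies*

$$uj=\mathbb E\big(\mathbb E[Z_1\mid Z_0,y]\big)^2,\qquad \partial_uj\le-j^2,\qquad j\le\operatorname{Lip}(F)^2.$$

*Proof.* Knowing $Z_0$ amounts to observing $H$ through a Gaussian channel with signal-to-noise ratio $s=1/u-1$. Hence

$$\mathcal J_u(F)=\mathsf J(F(H))+\mathsf J(\sqrt sH\mid y)-\tfrac12\log(1+s).$$

Let $V=\operatorname{Var}(H\mid Z_0,y)$. By [7, 8], $\partial_s\mathsf J(\sqrt sH\mid y)=\mathbb EV/2$ and $\partial_s\mathbb EV=-\mathbb E[V^2]$. It follows that $j=(u-\mathbb EV)/u^2$, which is the stated expression, and that $\partial_uj=-\mathbb E(u-V)^2/u^4\le-j^2$. Finally, the Gaussian Poincaré inequality gives $\mathcal J_u(F)\le\operatorname{Lip}(F)^2u/2$. This yields continuity at zero and, by concavity, the bound on $j$. □

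### 2.2 The information in the network

The mean-field variances are

$$\rho_0=\sigma_x^2,\qquad q_\ell=\sigma_w^2\rho_{\ell-1}+\sigma_b^2+\sigma_n^2,\qquad \rho_\ell=\mathbb E\,\phi(\sqrt{q_\ell}Z)^2. \tag{4}$$

The shares of noise and signal in layer $\ell$, and its normalised activation, are

$$\epsilon_\ell=\frac{\sigma_n^2}{q_\ell},\qquad \beta_\ell=1-\frac{\sigma_b^2+\sigma_n^2}{q_\ell},\qquad f_\ell(z)=\frac{\phi(\sqrt{q_\ell}z)}{\sqrt{\rho_\ell}}.$$

Put $\Psi_\ell(u,t)=\mathcal J_u(\sqrt tf_\ell)$ for $\ell<L$. For the last layer put $\Psi_L(u,t)=\frac12\log(u/\epsilon_L)$, which does not depend on $t$.

**Theorem 2.2.** *Let $\phi$ be Lipschitz and nonconstant. For every $L\ge1$, and whatever the correlations between layers in (1), the limit $i_L$ exists and equals $\Phi_1-\Phi_0$, where*

$$\Phi_\nu=\min_{t_0,\dots,t_{L-1}\ge0}\Big\{\tfrac12\log(1+\nu t_0)+\sum_{\ell=1}^L\max_{0\le d\le1}\Big[\Psi_\ell(\epsilon_\ell+\beta_\ell d,t_\ell)-\tfrac12d\,t_{\ell-1}\Big]\Big\}. \tag{5}$$

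For independent layers this is a form of the formula in [3, 6]. Shared weights make the posterior errors of different layers interact, and the proof in Appendix B controls this interaction with a Schur complement. A similar decoupling of time steps was adopted as an ansatz for a kinetic Ising model in [1].

## 3 The Phase Transition

For $0\le a<1$ let $\phi_a(h)=\max(h,ah)$. A Lipschitz function $\phi$ is called a *rectifier of slope $a$* if $\phi'-\phi_a'\in L^1(\mathbb R)$ and $\mathbb E\phi'(\sqrt qZ)>0$ for all $q>0$. Leaky ReLU is an example. ReLU, ELU, softplus, GELU and SiLU are examples with $a=0$. Define

$$\chi=\sigma_w^2\,\frac{1+a^2}2,$$

so that the He initialisation is $\chi=1$.

### 3.1 The threshold and the critical behaviour

**Theorem 3.1.** *For the network (1) with a rectifier $\phi$, one has $i_\infty>0$ if and only if $\chi>1$ and $q_\ell\to\infty$.*

ReLU, leaky ReLU, ELU and softplus also satisfy

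$$\phi^2-\phi_a^2\ \text{ is nonnegative and bounded.} \tag{6}$$

In this case $q_{\ell+1}\ge\chi q_\ell+\sigma_n^2$, and the criterion reduces to $\chi>1$.

**Theorem 3.2.** *Let $\phi$ be a rectifier of slope $a$ satisfying (6), and fix $\sigma_x,\sigma_b,\sigma_n$. If $L\to\infty$ and $\chi\to1$ with $\chi\ge1$, at any relative speed, then*

$$\log\frac1{i_L}\sim c_a\sum_{\ell=1}^L\Big(\frac{\sigma_n^2}{q_\ell}\Big)^{1/3},\qquad c_a=\left(\frac{3(1-a)^4}{\pi^2(1+a^2)^2}\right)^{1/3}. \tag{7}$$

**Corollary 3.2.1.** *Let $\phi=\phi_a$ and $\tilde c=c_a\big(\sigma_n^2/(\sigma_n^2+\sigma_b^2)\big)^{1/3}$. Then*

$$\log\frac1{i_L}\sim\frac32\,\tilde c\,L^{2/3}\quad(\chi=1,\ L\to\infty),\qquad \log\frac1{i_\infty}\sim\frac{2\pi}{\sqrt3}\,\tilde c\,(\chi-1)^{-2/3}\quad(\chi\downarrow1).$$

*Proof.* Here $q_\ell=\chi^{\ell-1}\sigma_w^2\sigma_x^2+(\sigma_b^2+\sigma_n^2)\sum_{k=0}^{\ell-1}\chi^k$, which gives the first statement. Since $L$ may grow arbitrarily fast, (7) also holds with $L=\infty$ as $\chi\downarrow1$. After rescaling, its right-hand side is a Riemann sum for $\int_0^\infty(e^s-1)^{-1/3}ds=2\pi/\sqrt3$. □

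For $\phi_a$, the number $\chi$ equals the order-to-chaos parameter $\sigma_w^2\mathbb E\phi'(\sqrt{q_\ell}Z)^2$ of [14]. For other rectifiers the two can differ. An ELU network with $\chi$ slightly below one has $q_\ell\le C/(1-\chi)$, so this parameter is at least $\chi+c\sqrt{1-\chi}>1$. Such a network is chaotic, yet it forgets its input. What preserves information is the exponential growth of the signal relative to the noise.

### 3.2 Stationary profiles

Put $m_\ell=2\partial_t\Psi_\ell$ and $j_\ell=2\partial_u\Psi_\ell$. By [7], $m_\ell$ is the minimum mean square error of $f_\ell(H)$ given $Z_0$ and $\sqrt tf_\ell(H)+\zeta$. A *stationary profile* consists of numbers $u_\ell\in[\epsilon_\ell,1)$ and $t_{\ell-1}>0$, $1\le\ell\le L$, such that

$$u_{\ell+1}=\epsilon_{\ell+1}+\beta_{\ell+1}m_\ell(u_\ell,t_\ell),\quad t_{\ell-1}=\beta_\ell\,j_\ell(u_\ell,t_\ell)\quad(1\le\ell<L),\qquad t_{L-1}=\frac{\beta_L}{u_L}. \tag{8}$$

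These are the fixed-point equations of the state evolution in [11].

**Proposition 1.** *For a rectifier there are two stationary profiles, with initial values $t_0^-$ and $t_0^+$, such that*

$$\tfrac12\log(1+t_0^-)\le i_L\le\tfrac12\log(1+t_0^+).$$

*Proof.* Let $(t_\ell)$ minimise (5), and count $\frac12\log(1+\nu t_0)$ as the term of index zero.

Suppose that $\ell=L-1$ or $t_{\ell+1}>0$. Then $j_{\ell+1}$ is bounded below by a positive number; for $\ell+1<L$ this follows from (9) and (11) below. The term of index $\ell+1$ therefore has slope $-1/2$ in $t_\ell$ near zero. The term of index $\ell$ vanishes at $t_\ell=0$ and is at most $\frac12\log(1+t_\ell)$. Hence the minimiser has $t_\ell>0$, and by downward induction this holds for all $\ell$.

By Lemma 2.1, the maximiser $d_\ell$ in the term of index $\ell+1$ is now unique. The envelope theorem gives $d_\ell=m_\ell$, where $m_0=\nu/(1+\nu t_0)$. Unless $\ell=\nu=0$, this number lies in $(0,1)$, so $t_\ell=\beta_{\ell+1}j_{\ell+1}$. If $\ell=\nu=0$, then $d_0=0$, and $t_0$ can be lowered to $\beta_1j_1$ without changing the objective. Setting $u_\ell=\epsilon_\ell+\beta_\ell d_{\ell-1}$ gives (8).

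The two objectives differ by $\frac12\log(1+t_0)$. Evaluating each at the minimiser of the other proves the bounds. □

The mechanism behind the theorems can be described informally. A fraction of order $\sqrt{u_\ell}$ of the neurons cannot be placed on a definite side of the kink, and layer $\ell$ loses a corresponding fraction of $t_\ell$. The uncertainty $u_\ell$ gains $\epsilon_\ell$ per layer from the noise and loses an amount of order $u_\ell^{3/2}$ through the kink. Balancing the two gives a loss of order $\epsilon_\ell^{1/3}$ per layer, as in (7).

This balance does not explain survival. The kink alone reduces $u_\ell$ only to order $\ell^{-2}$, for which the losses are not summable. Survival comes from the near conservation of $u_\ell t_{\ell-1}/\beta_\ell$. This quantity equals one at the output, and Lemma A.4 shows that it cannot reach that value if $t_\ell$ is small at a certain fixed layer.

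## 4 Final Considerations

This work located the threshold at which noisy rectifier networks of infinite width begin to retain information at all depths. Under (6) the threshold is the He initialisation, and (7) describes the behaviour at and just above it. Neither statement is affected by sharing the weights between layers.

The order of the limits in (2) matters. A ReLU network of fixed width with independent layers eventually contains a layer with no active neuron, after which no information remains. The range of depths over which the present results describe a given finite width is open, as is the effect of skip connections. No efficient decoder is claimed.

## A Proof of Theorems 3.1 and 3.2

In this appendix $\phi$ is a rectifier and

$$\alpha=\frac{\sqrt2\,(1-a)^2}{\pi(1+a^2)},\qquad\text{so that}\qquad c_a=\alpha\,(2\alpha/3)^{-1/3}.$$

Unless stated otherwise, positive constants $c,C$ depend only on $\phi,\sigma_b,\sigma_n$.

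### A.1 Estimates for one neuron

With $H$ as in (3), define

$$\kappa_\ell(u)=\mathbb E\big(\mathbb E[f_\ell'(H)\mid Z_0]\big)^2,\qquad v_\ell(u)=\mathbb E\operatorname{Var}(f_\ell(H)\mid Z_0)=\int_0^u\kappa_\ell .$$

The last equality is Gaussian integration by parts. For $\phi=\phi_a$, the arc-cosine formula [4] gives $\kappa_\ell(u)=1-\alpha\arccos(1-u)/\sqrt2$.

For a general rectifier, $\phi-\phi_a$ is bounded and $\mathbb E|\phi'-\phi_a'|(\sqrt qZ)\le C/\sqrt q$. Thus $q_\ell/\rho_\ell=2/(1+a^2)+O(\sqrt{\epsilon_\ell})$ and $\operatorname{Lip}(f_\ell)\le C$, and the arc-cosine formula holds up to $O(\sqrt{\epsilon_\ell})$. Moreover $\kappa_\ell(u)\ge(\mathbb Ef_\ell'(Z))^2$. This lower bound is a positive continuous function of $q_\ell\ge\sigma_n^2$, with a positive limit at infinity. Consequently

$$\kappa_\ell(u)\ge c,\qquad -C(u+\sqrt{\epsilon_\ell})\le\kappa_\ell(u)-1+\alpha\sqrt u\le C\sqrt{\epsilon_\ell}. \tag{9}$$

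**Lemma A.1.** *Omit the index $\ell<L$ and put $\lambda=tu$. For $t>0$ and $0<u<1$,*

$$v-C\lambda u\le m\le\frac v{1+tv}, \tag{10}$$

$$\frac{\kappa(u)}{1+C\lambda}\le\frac jt\le\min\Big\{\kappa(u)+C\lambda,\ \frac{\kappa(0)}{1+\lambda\kappa(0)}\Big\}, \tag{11}$$

$$tm-uj\le t\,(v-u\kappa(u)). \tag{12}$$

*Proof.* Let $y=\sqrt tf(H)+\zeta$, $\mu=\mathbb E[f'(H)\mid Z_0]$ and $w=\operatorname{Var}(f(H)\mid Z_0)$. Then $\operatorname{Cov}(Z_1,f(H)\mid Z_0)=\sqrt u\,\mu$, and $u\mu^2\le w\le Cu$. Linear estimation conditionally on $Z_0$ gives

$$m\le\mathbb E\frac w{1+tw},\qquad uj\ge\mathbb E\frac{\lambda\mu^2}{1+tw}.$$

These imply (12), the upper bound in (10) and the lower bound in (11). The lower bound in (10) follows from $m(u,0)=v$ and

$$-\partial_tm=\mathbb E\big[\operatorname{Var}(f(H)\mid Z_0,y)^2\big]\le\mathbb E\big(f(H)-f(\sqrt{1-u}Z_0)\big)^4\le Cu^2.$$

Integration by parts in $Z_1$ and in $\zeta$ shows that $Z_1$ and $\sqrt\lambda f'(H)\zeta$ have the same conditional mean given $(Z_0,y)$. These two variables are uncorrelated. As in the proof of Stam's inequality, $uj\le(1-\theta)^2+\theta^2\lambda\kappa(0)$ for every $\theta$. Minimising over $\theta$ gives the last bound in (11).

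For the remaining bound, condition on $Z_0$ and put $g=(f(H)-\mathbb E[f(H)\mid Z_0])/\sqrt u$, so that $|g|\le C(1+|Z_1|)$. By Jensen's inequality, the density of $\sqrt\lambda g+\zeta$ is at least $e^{-C\lambda}$ times the standard Gaussian density. With $(\tilde Z_1,\tilde g)$ an independent copy of $(Z_1,g)$, Bayes' formula therefore gives, for small $\lambda$,

$$\mathbb E\big(\mathbb E[Z_1\mid y]\big)^2\le e^{C\lambda}\,\mathbb E\big[Z_1\tilde Z_1e^{\lambda g\tilde g}\big]\le\lambda\mu^2+C\lambda^2.$$

Averaging over $Z_0$ proves the bound. For $\lambda$ bounded away from zero it follows from $uj\le1$. □

Fix a stationary profile and put $\lambda_\ell=t_\ell u_\ell$ and $\gamma_\ell=u_\ell t_{\ell-1}/\beta_\ell$. Then $\gamma_\ell=u_\ell j_\ell\le1$ for $\ell<L$, and $\gamma_L=1$. In particular $t_\ell\le1/\epsilon_{\ell+1}$. Note also that $1-\beta_\ell\le C\epsilon_\ell$ and $\epsilon_\ell\le u_\ell$. Substituting (9)–(12) into (8) gives, for $1\le\ell<L$,

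$$u_{\ell+1}\le\epsilon_{\ell+1}+Cu_\ell\sqrt{\epsilon_\ell}+\min\Big\{u_\ell-\tfrac23\alpha u_\ell^{3/2},\ \frac{u_\ell}{1+\lambda_\ell}\Big\}, \tag{13}$$

$$u_{\ell+1}\ge\epsilon_{\ell+1}+u_\ell-\tfrac23\alpha u_\ell^{3/2}-Cu_\ell\big(u_\ell+\lambda_\ell+\sqrt{\epsilon_\ell}+\epsilon_{\ell+1}\big), \tag{14}$$

$$\frac{\beta_\ell\kappa_\ell(u_\ell)}{1+C\lambda_\ell}\le\frac{t_{\ell-1}}{t_\ell}\le\min\Big\{1-\alpha\sqrt{u_\ell}+C\lambda_\ell+C\sqrt{\epsilon_\ell},\ \frac{1+C\sqrt{\epsilon_\ell}}{1+\lambda_\ell}\Big\}, \tag{15}$$

$$\gamma_{\ell+1}=t_\ell m_\ell+\frac{\epsilon_{\ell+1}t_\ell}{\beta_{\ell+1}}\le\gamma_\ell+C\lambda_\ell\sqrt{u_\ell}+\frac{\epsilon_{\ell+1}t_\ell}{\beta_{\ell+1}}. \tag{16}$$

The left inequality in (15) implies $1/t_{\ell-1}\le(1/t_\ell+C)/(\beta_\ell\kappa_\ell(u_\ell))$. Hence, for every $M<L$,

$$\frac1{t_0}\le\Big(\frac1{t_M}+CM\Big)\prod_{\ell=1}^M\max\Big\{1,\frac1{\beta_\ell\kappa_\ell(u_\ell)}\Big\}. \tag{17}$$

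### A.2 Relaxation, contraction and survival

**Lemma A.2.** *Let $0<\theta\le2/3$, $\epsilon>0$ and $x_0,\dots,x_p\in[0,1]$. If $x_{k+1}\le x_k-\theta x_k^{3/2}+\epsilon$ for all $k<p$, then*

$$\sqrt{x_p}\le(\epsilon/\theta)^{1/3}+\frac2{\theta p}.$$

*If the reverse recursive inequalities hold and $\epsilon\le\theta$, then $\sqrt{x_p}\ge(\epsilon/\theta)^{1/3}-2/(\theta p)$.*

*Proof.* Put $\bar x=(\epsilon/\theta)^{2/3}$, which may be assumed to be at most one. Let $y_k=(x_k-\bar x)_+$ in the first case and $y_k=(\bar x-x_k)_+$ in the second. The function $x-\theta x^{3/2}$ increases on $[0,1]$, and $x^{3/2}$ is superadditive. Hence $y_{k+1}\le y_k-\theta y_k^{3/2}$. It follows that $y_{k+1}^{-1/2}\ge y_k^{-1/2}+\theta/2$, and so $\sqrt{y_p}\le2/(\theta p)$. □

**Lemma A.3.** *Let $\epsilon_\ell$ be smaller than a suitable constant and put $P=\lceil\epsilon_\ell^{-1/3}\rceil$. Suppose that $\ell+P<L$ and that $\epsilon_k/\epsilon_\ell\in[\frac12,2]$ for $\ell<k\le\ell+P$. Then every stationary profile satisfies $t_\ell\le e^{-c}\,t_{\ell+P}$.*

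*Proof.* Put $r_k=\sqrt{u_k}+\min(\lambda_k,1)$. Use the first upper bound in (15) when $\lambda_k$ is at most a small multiple of $\sqrt{u_k}$, and the second otherwise. This gives

$$\log(t_{k-1}/t_k)\le-cr_k+C\sqrt{\epsilon_k}.$$

The last terms sum over the block to $O(\epsilon_\ell^{1/6})$, so it suffices to bound $\sum r_k$ below by a constant.

Within the block, $u_{k+1}\ge\epsilon_{k+1}+(1-C_1r_k)u_k$ for some constant $C_1\ge1$. This follows from (14) if $\lambda_k\le1$ and is trivial otherwise. If $\sum r_k\le1/(2C_1)$, iteration gives $u_{\ell+k}\ge k\epsilon_\ell/4$ for $1\le k\le P$. In that case $\sum r_k\ge\frac13\sqrt{\epsilon_\ell}\,P^{3/2}\ge\frac13$. Thus $\sum r_k\ge\min\{\frac13,\frac1{2C_1}\}$ in all cases. □

**Lemma A.4.** *Suppose that $q_\ell\ge q_*e^{\vartheta\ell}$ for all $\ell$, with $q_*>0$ and $0<\vartheta\le1$. There is a constant $A=A(\phi,\sigma_b,\sigma_n,q_*)$ such that, with $M=\lceil A\vartheta^{-1}\log(2/\vartheta)\rceil$, every stationary profile of depth $L>M$ has $t_M>1$.*

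*Proof.* Constants may depend on $q_*$. Applying Lemma A.2 to (13) between the layers $\lfloor\ell/2\rfloor$ and $\ell$ gives $\sqrt{u_\ell}\le Ce^{-\vartheta\ell/12}+C/\ell$. Let $\eta>0$ be a small constant, and choose $A$ so large that

$$\sqrt{u_\ell}\le\eta^2\vartheta\quad(M\le\ell\le L),\qquad \sum_{\ell\ge M}e^{-\vartheta\ell/4}\le\eta^2\vartheta. \tag{18}$$

The constants below do not depend on $\eta$ or $A$.

Suppose that $t_M\le1$. It will be shown by induction that $\gamma_\ell\le\eta\vartheta$ for $M\le\ell\le L$, which contradicts $\gamma_L=1$. Initially, (11) and (18) give $\gamma_M\le Cu_M\le C\eta^2\vartheta$.

Assume the claim for $M\le\ell\le p$, where $p<L$. Since $\gamma_\ell\ge c\lambda_\ell/(1+C\lambda_\ell)$, these layers have $\lambda_\ell\le C\eta\vartheta$. Also $\beta_\ell\kappa_\ell(u_\ell)\ge1-C\sqrt{u_\ell}$. Hence (15) gives $t_\ell/t_{\ell-1}\le1+C\eta\vartheta\le e^{\vartheta/2}$, and so $t_\ell\le e^{\vartheta\ell/2}$. By (18),

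$$\sum_{\ell=M}^p\frac{\epsilon_{\ell+1}t_\ell}{\beta_{\ell+1}}\le C\eta^2\vartheta .$$

The other error in (16) telescopes. Indeed $(1+\lambda)^{-1/2}\le1-\lambda/4$ for $\lambda\le1$, so (13) gives

$$\tfrac14\lambda_\ell\sqrt{u_\ell}\le\sqrt{u_\ell}-\sqrt{u_{\ell+1}}+Ce^{-\vartheta\ell/4}.$$

By (18), $\sum_{\ell=M}^p\lambda_\ell\sqrt{u_\ell}\le C\eta^2\vartheta$. Summing (16) now yields $\gamma_{p+1}\le C\eta^2\vartheta\le\eta\vartheta$. □

### A.3 Proof of Theorem 3.1

If $q_\ell\to\infty$, then $q_{\ell+1}/q_\ell\to\chi$ and so $\chi\ge1$. There are therefore three cases. Constants in this subsection may depend on all the parameters except $L$.

**Case 1: $q_\ell\to\infty$ and $\chi>1$.** Lemma A.4 applies with some $q_*$ and $\vartheta$. For $L>M$, inequalities (17) and (9) bound $t_0$ below by a positive number that does not depend on $L$. Proposition 1 gives $i_\infty>0$.

**Case 2: $q_\ell\to\infty$ and $\chi=1$.** Here $|\sqrt{q_{\ell+1}}-\sqrt{q_\ell}|\le C$. Thus $q_\ell\le C\ell^2$, and the conditions on $\epsilon$ in Lemma A.3 hold from some layer $\ell_0$ onwards. Each block has length at most $CL^{2/3}$, so for large $L$ at least $cL^{1/3}$ consecutive blocks fit between $\ell_0$ and $L-1$. Since $t_\ell\le1/\epsilon_{\ell+1}\le CL^2$, and $t_0\le Ct_{\ell_0}$ by (15), Proposition 1 gives $i_L\le CL^2e^{-cL^{1/3}}\to0$.

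**Case 3: $q_\ell\le Q$ for some $Q$ and infinitely many $\ell$.** Let $L\to\infty$ along these indices, and let $(t_\ell)$ be a minimiser for $\Phi_0$. Choosing $d=0$ in each maximum, and comparing with the value at $t=0$, gives

$$\sum_{\ell=1}^{L-1}\Psi_\ell(\epsilon_\ell,t_\ell)\le\Phi_0\le\tfrac12\log(Q/\sigma_n^2).$$

There is therefore a layer $\ell=\ell(L)<L$ with $q_\ell\le Q$ and $\Psi_\ell(\epsilon_\ell,t_\ell)\to0$. For fixed $t>0$, the quantity $\Psi_\ell(\epsilon_\ell,t)$ is a positive function of $q_\ell\in[\sigma_n^2,Q]$, continuous by Lemma B.2. It also increases with $t$. Hence $t_\ell\to0$.

Replace $t_0,\dots,t_{\ell-1}$ by zero and use the result in $\Phi_1$. The terms of index below $\ell$ vanish, that of index $\ell$ is at most $t_\ell/2$, and the others are unchanged. All the original terms were nonnegative, so $i_L\le t_\ell/2\to0$. □

### A.4 Proof of Theorem 3.2

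Constants may now also depend on $\sigma_x$. Put

$$N=\min\{L,(\chi-1)^{-1}\}\to\infty,\qquad p=\lceil\sqrt N\rceil,\qquad \mathcal S=\sum_{\ell\le L}\epsilon_\ell^{1/3}.$$

By (6), $\chi q_\ell+\sigma_n^2\le q_{\ell+1}\le\chi q_\ell+C$. Hence $\epsilon_\ell$ decreases and $q_\ell\asymp\sum_{k=0}^{\ell-1}\chi^k$. It follows that $\mathcal S\asymp N^{2/3}$ and $\sum_{\ell\le L}\sqrt{\epsilon_\ell}=O(\sqrt N)$. By Proposition 1, it suffices to prove that $\log(1/t_0)\sim c_a\mathcal S$ uniformly over stationary profiles.

**Lower bound on $t_0$.** Since $u\sqrt\epsilon\le\epsilon^{1/6}(u^{3/2}+\epsilon)$, inequality (13) gives, uniformly for $\ell\ge p$,

$$u_{\ell+1}\le u_\ell-(1-o(1))\tfrac23\alpha u_\ell^{3/2}+(1+o(1))\epsilon_\ell .$$

By Lemma A.2,

$$\alpha\sqrt{u_\ell}\le(1+o(1))\,c_a\epsilon_{\ell-p}^{1/3}+C/p\qquad(2p\le\ell\le L). \tag{19}$$

If $\chi=1$, take $M=L-1$. Otherwise let $M$ be the smaller of $L-1$ and the layer given by Lemma A.4 for $\vartheta=\log\chi$ and $q_*=\sigma_n^2/e$. Then $M=O(N\log N)$. Also $t_M\ge c$, either by that lemma or because $t_{L-1}\ge\beta_L$.

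By (9), each of the first $2p$ factors in (17) is bounded. The logarithm of each later factor is at most $(1+o(1))\alpha\sqrt{u_\ell}+C\sqrt{\epsilon_\ell}$. Thus (19) gives

$$\log(1/t_0)\le(1+o(1))\,c_a\mathcal S+O(\sqrt N\log N)=(1+o(1))\,c_a\mathcal S .$$

**Upper bound on $t_0$.** Fix a large $T$, and put $\ell_1=\lceil N/T\rceil$ and $\ell_2=\min\{\lfloor TN\rfloor,L-\ell_1\}$. For $\ell_1-p\le\ell\le\ell_2+\ell_1$ one has $q_\ell\asymp N$ and $q_{\ell+1}-q_\ell=O(1)$, with constants depending on $T$.

Every $\ell\in[\ell_1-p,\ell_2]$ is therefore followed by at least $c_TN^{2/3}$ consecutive blocks, ending before layer $\ell+\ell_1$, to which Lemma A.3 applies. Since $t_k\le1/\epsilon_{k+1}=O(N)$ on these blocks, $t_\ell\le1$ for large $N$.

On $[\ell_1-p,\ell_2]$, (19) now gives $\lambda_\ell\le u_\ell=O(N^{-2/3})$. The last term in (14) is thus $O(N^{-7/6})=o(\epsilon_\ell)$. The second part of Lemma A.2 yields

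$$\alpha\sqrt{u_\ell}\ge(1-o(1))\,c_a\epsilon_\ell^{1/3}\qquad(\ell_1\le\ell\le\ell_2).$$

Use the first upper bound in (15) on these layers and the second on the earlier ones. Since $t_{\ell_2}\le1$,

$$\log(1/t_0)\ge(1-o(1))\,c_a\sum_{\ell=\ell_1}^{\ell_2}\epsilon_\ell^{1/3}-O(\sqrt N).$$

The first $\ell_1$ terms of $\mathcal S$ sum to at most $C(N/T)^{2/3}$, and by monotonicity so do the last $\ell_1$. Terms with $\ell>TN$ occur only if $N=(\chi-1)^{-1}$, and they sum to at most $Ce^{-T/6}N^{2/3}$. Letting $T\to\infty$ after $N\to\infty$ completes the proof. □

## B Proof of Theorem 2.2

The proof is an induction on the depth, in which the neurons of the last layer are observed one at a time. Adding single observations and applying a conditional central limit theorem follows [17]. The use of Hamilton–Jacobi inequalities follows [12, 3].

### B.1 The inductive statement

Dividing each layer of (1) by its mean-field standard deviation gives a network of the form

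$$\mathbf h^{(0)}\sim\mathcal N(\mathbf 0,\mathbf I),\qquad \mathbf x^{(\ell)}=f_\ell(\mathbf h^{(\ell)}),\qquad \mathbf h^{(\ell)}=\mathbf W^{(\ell)}\mathbf x^{(\ell-1)}+\mathbf b^{(\ell)}+\sqrt{\epsilon_\ell}\,\mathbf z^{(\ell)}. \tag{20}$$

Here $\mathbb Ef_\ell(Z)^2=1$, the $\mathbf z^{(\ell)}$ are standard Gaussian, and $(\mathbf W_{ij}^{(\ell)})_{\ell\le L}\sim\mathcal N(0,K/n)$ with $K_{\ell\ell}=\beta_\ell$. The biases have variances $1-\beta_\ell-\epsilon_\ell$. All networks of this form are considered, with $\epsilon_\ell>0$ for $\ell<L$ and $\epsilon_L\ge0$.

Let $\mathcal P$ be generated by the weights and biases if $\nu=1$, and by these together with $\mathbf h^{(0)}$ if $\nu=0$. Given vector-valued functions $F_\ell$ and constant vectors $c_{\ell k}$, called *shifts*, let $\mathbf S$ collect the signals

$$S_i^{(\ell)}=F_\ell(\mathbf h_i^{(\ell)})+\sum_{k<\ell}c_{\ell k}\,\mathbf x_i^{(k)},\qquad 0\le\ell\le L,\quad 1\le i\le n.$$

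Define $G_0(t)=\mathcal J_\nu(F_0,\sqrt tf_0)$ and

$$G_\ell(t)=\inf_{r\ge0}\Big\{G_{\ell-1}(r)+\max_{0\le d\le1}\big[\mathcal J_{\epsilon_\ell+\beta_\ell d}(F_\ell,\sqrt tf_\ell)-\tfrac12dr\big]\Big\}. \tag{21}$$

**Proposition B.1.** *If all $f_\ell$ and $F_\ell$ are bounded and Lipschitz, then $\liminf_n\mathsf J(\mathbf S\mid\mathcal P)/n\ge G_L(0)$. If moreover the shifts vanish, then $\mathsf J(\mathbf S\mid\mathcal P)/n\to G_L(0)$.*

The case $L=0$ is immediate. In Sections B.2–B.5, $L\ge1$ and the proposition is assumed at depth $L-1$. Constants may depend on everything except $n$.

### B.2 Gaussian channels and the interpolation

The next lemma is a version of the continuity of entropy in [13].

**Lemma B.2.** *If $S,\tilde S$ are square integrable in $\mathbb R^D$ and $\delta^2=\mathbb E|S-\tilde S|^2$, then $|\mathsf J(S\mid\mathcal D)-\mathsf J(\tilde S\mid\mathcal D)|\le\sqrt D\,\delta+\delta^2/2$.*

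*Proof.* Let $\tilde p$ be the conditional density of $\tilde S+\zeta$. The Hessian of $-\log\tilde p$ is the identity minus a covariance matrix, and its gradient at $\tilde S+\zeta$ is a conditional mean of $\zeta$. Expand the bound $\mathsf h(S+\zeta\mid\mathcal D)\le-\mathbb E\log\tilde p(S+\zeta)$ about $\tilde S+\zeta$ and apply the Cauchy–Schwarz inequality. Then exchange $S$ and $\tilde S$. □

Let $X$ be the $n\times L$ matrix with columns $X_\ell=\mathbf x^{(\ell-1)}$. The following facts are standard [7, 18]. The function $R\mapsto\mathsf J(XR^{1/2}\mid\mathcal D)$ is continuous and concave on positive semidefinite matrices. At $R\succ0$ its gradient is $\frac12\mathbb E(X-M)^\top(X-M)$, where $M$ is the posterior mean. Independent observations with matrices $R_1$ and $R_2$ are equivalent to one with $R_1+R_2$.

Let $\mathbf S_{k,R}$ consist of $XR^{1/2}$, all signals of the layers $\ell<L$, and the first $k$ signals of layer $L$. Put

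$$U_n(k/n,R)=\mathsf J(\mathbf S_{k,R}\mid\mathcal P)/n,$$

and interpolate linearly in $s=k/n$. These functions are uniformly Lipschitz and concave in $R$. They are also concave in $s$, because the neurons are exchangeable and conditioning reduces entropy. Any subsequence has a further one along which $U_n\to U$ locally uniformly. It suffices to bound $U(1,0)$ for each such limit.

Let $\mathbf e$ be the last coordinate vector of $\mathbb R^L$. The induction hypothesis gives

$$U(0,R)\ge G_{L-1}(R_{LL})\quad(R\succ0),\qquad U(0,r\mathbf e\mathbf e^\top)=G_{L-1}(r)\quad\text{if the shifts vanish.} \tag{22}$$

For the inequality, keep only the projection of each row of the observation of $XR^{1/2}$ on the unit vector $R^{1/2}\mathbf e/\sqrt{R_{LL}}$. Its signal is $\sqrt{R_{LL}}\,\mathbf x_i^{(L-1)}$ plus a shift. This is the reason for allowing shifts.

### B.3 Removing one row of weights

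Fix a neuron $i$. Let $w^{(\ell)}$ be row $i$ of $\mathbf W^{(\ell)}$, and put

$$g_\ell=w^{(\ell)}\cdot X_\ell,\qquad b_\ell=\mathbf b_i^{(\ell)},\qquad \tau_\ell=\mathbf h_i^{(\ell)}-b_\ell\ \ (1\le\ell<L),\qquad \xi=(\mathbf h_i^{(\ell)})_{0\le\ell<L}.$$

Let $\mathbb P^\circ$ be the law of the network in which these rows are drawn, but neuron $i$ follows $\mathbf h_i^{(\ell)}=b_\ell+\sqrt{\epsilon_\ell}\,\mathbf z_i^{(\ell)}$ for $1\le\ell<L$. Take as coordinates the weights, the biases, the pre-activations before layer $L$, the vector $\mathbf z^{(L)}$ and the observation noises. Under $\mathbb P^\circ$, the rows $w$ are independent of all other coordinates. The two laws differ only in the transition densities of neuron $i$, so

$$\frac{d\mathbb P}{d\mathbb P^\circ}=\Gamma(g,\tau)=\prod_{\ell=1}^{L-1}\exp\Big(\frac{2\tau_\ell g_\ell-g_\ell^2}{2\epsilon_\ell}\Big). \tag{23}$$

The variable $\Lambda=1+\max_\ell\|\mathbf W^{(\ell)}\|$ has all its moments bounded in $n$. By induction over the layers,

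$$\text{any change to the trajectory of neuron }i\text{ changes }X\text{ and }\mathbf S_{k,R}\text{ by at most }C\Lambda^L\text{ in Euclidean norm.} \tag{24}$$

**Lemma B.3.** *Under $\mathbb P^\circ$, each entry of $X^\top X$ differs from a deterministic sequence by $O(\sqrt n)$ in probability. The same holds for $\log p(S+\zeta\mid\mathcal P,\xi)$. Here $p$ is the conditional density, and $S$ is $\mathbf S_{k,R}$, possibly augmented by $X\mathbf a$ for a fixed $\mathbf a\in\mathbb R^L$.*

*Proof.* Represent all the randomness by a standard Gaussian vector. The event $\{\Lambda\le4,\ |\zeta|\le C\sqrt n\}$ has probability tending to one. On it, $X$ and $S$ are $C$-Lipschitz functions of that vector, with norm $O(\sqrt n)$.

Up to a constant, the log-density is $\log\mathbb E'\exp(-|S+\zeta-S'|^2/2)$, where $S'$ is obtained by resampling the input and noise variables not determined by $(\mathcal P,\xi)$. The quantities in the lemma are therefore $C\sqrt n$-Lipschitz on this event. Extend them to Lipschitz functions on the whole space and apply the Gaussian Poincaré inequality. □

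Pass to a further subsequence along which $X^\top X/n\to Q$ in probability, with $Q$ deterministic. By (24) and exchangeability this holds under both laws and for any choice of $i$. Under $\mathbb P^\circ$, the vector $g$ then converges in law to $\mathcal N(0,K\circ Q)$, independently of $(\tau,b)$, where $\circ$ is the entrywise product.

Limits of this kind transfer to $\mathbb P$. Suppose that $(T_n,g,\tau)$ converges in law under $\mathbb P^\circ$, with $\tau$ independent of $(T,g)$ in the limit. The density $\Gamma$ is continuous and nonnegative, and has mean one both for finite $n$ and in the limit. It is therefore uniformly integrable. Hence

$$\text{under }\mathbb P\text{ the limit law of }(T,g)\text{ is the same, and in the limit }\tau_\ell=g_\ell+\sqrt{\epsilon_\ell}Z_\ell, \tag{25}$$

with the $Z_\ell$ independent of $(T,g)$.

In particular $\mathbf h_i^{(\ell)}$ converges under $\mathbb P$ to $\mathcal N(0,\beta_\ell Q_{\ell\ell}+1-\beta_\ell)$. Since $Q_{11}=1$ and $Q_{\ell+1,\ell+1}=\lim\mathbb Ef_\ell(\mathbf h_i^{(\ell)})^2$, induction gives

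$$Q_{\ell\ell}=1,\qquad \mathbf h_i^{(\ell)}\to\mathcal N(0,1)\ \text{ in law.} \tag{26}$$

### B.4 The contribution of one observation

Put $\psi(d)=\mathcal J_{\epsilon_L+\beta_Ld}(F_L)$ and $\epsilon_*=\min\{1,\epsilon_1,\dots,\epsilon_{L-1}\}$.

**Lemma B.4.** *Let $0<s<1$, and suppose that $U(s,\cdot)$ is differentiable at $R\succ0$. Put $V=2\nabla_RU(s,R)$. Then $0\preceq V\preceq Q$, and the one-sided derivatives in $s$ satisfy the following.*

1. *If $d\in[0,1]$ and $V+\epsilon_*(\mathbf I-\mathbf e\mathbf e^\top)\succeq d\,\mathbf e\mathbf e^\top$, then $\partial_s^-U(s,R)\ge\psi(d)$.*
2. *If the shifts vanish, then $\partial_s^+U(s,R)\le\psi(V_{LL})$.*

*Proof.* Let $k=\lfloor sn\rfloor$ and $i=k+1$. Let $\mathcal D$ be generated by $\mathcal P$ and $\mathbf S_{k,R}+\zeta$, and let $\mathcal D^+$ be generated by $\mathcal D$ and $\xi$. By the chain rule, $\Delta_n=\mathsf J(S_i^{(L)}\mid\mathcal D)$ is a supergradient of $U_n(\cdot,R)$ at $s$. Thus

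$$\partial_s^+U\le\liminf\Delta_n\le\limsup\Delta_n\le\partial_s^-U .$$

**Step 1: concentration of the posterior errors.** Work under $\mathbb P^\circ$. By (24) and Lemma B.2, both $\mathsf J(\mathbf S_{k,\cdot}\mid\mathcal P)/n$ and $\mathsf J(\mathbf S_{k,\cdot}\mid\mathcal P,\xi)/n$ converge to $U(s,\cdot)$. For the second, couple the two networks so that neuron $i$ of the modified one is driven by independent copies of its input and noise. Conditioning on these copies does not affect the original network.

Gradients of convergent concave functions converge where the limit is differentiable. Let $M$ and $M^+$ be the means of $X$ under $\mathbb P^\circ$ given $\mathcal D$ and $\mathcal D^+$. Both expected error matrices, divided by $n$, therefore tend to $V$. Consequently $0\preceq V\preceq Q$ and $\mathbb E^\circ\|M-M^+\|_F^2=o(n)$.

Fix $\mathbf a\in\mathbb R^L$ and $\delta>0$. Put $\mathbf v=(X-M^+)\mathbf a$, $\Sigma=\operatorname{Cov}(X\mathbf a\mid\mathcal D^+)$ and

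$$D_n=\tfrac\delta2\,\mathbb E^\circ|\mathbf v|^2-\mathsf J(\sqrt\delta X\mathbf a\mid\mathcal D^+).$$

By differentiability, as $\delta\to0$,

$$\lim_nD_n/n=\tfrac\delta2\mathbf a^\top V\mathbf a-U(s,R+\delta\mathbf a\mathbf a^\top)+U(s,R)=o(\delta). \tag{27}$$

The Gaussian entropy bound $\mathsf J(\sqrt\delta X\mathbf a\mid\mathcal D^+)\le\frac12\mathbb E^\circ\log\det(\mathbf I+\delta\Sigma)$ implies $2D_n\ge\delta\,\mathbb E^\circ\|\Sigma\|-\log(1+C\delta n)$. With (27), this gives $\mathbb E^\circ\|\Sigma\|=o(n)$.

Next let $\mathbf y=\sqrt\delta X\mathbf a+\zeta'$, with fresh noise $\zeta'$. Let $\mathcal R$ be the log-likelihood ratio, evaluated at $\mathbf y$, of its conditional law given $\mathcal D^+$ against $\mathcal N(\sqrt\delta M^+\mathbf a,\mathbf I)$. Then $\mathbb E^\circ\mathcal R=D_n$ and $\mathbb E^\circ e^{-\mathcal R}=1$, so $\mathbb E^\circ|\mathcal R|\le D_n+2$. On the other hand,

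$$\mathcal R=\log p(\mathbf y\mid\mathcal D^+)+\tfrac12|\sqrt\delta\,\mathbf v+\zeta'|^2+\tfrac n2\log2\pi .$$

The first term is a difference of two log-densities covered by Lemma B.3. Hence $\mathcal R-\delta|\mathbf v|^2/2$ is deterministic up to $o(n)$ in probability. Letting $\delta\to0$ in (27) shows that the bounded variable $|\mathbf v|^2/n$ concentrates, necessarily at $\mathbf a^\top V\mathbf a$.

Let $X'$ be a conditionally independent copy of $X$ given $\mathcal D^+$. Polarisation and the bound on $\|\Sigma\|$ now give, in probability,

$$\tfrac1n(X-M)^\top(X-M)\to V,\qquad \tfrac1n(X-M)^\top(X'-M)\to0,\qquad \tfrac1n(X-M)^\top M\to0. \tag{28}$$

It follows that $M^\top M/n\to Q-V$.

**Step 2: the posterior of $g$.** Put $\omega_\ell=w^{(\ell)}\cdot M_\ell$ and $g'_\ell=w^{(\ell)}\cdot X'_\ell$. Under $\mathbb P^\circ$, the rows $w$ are independent of $(X,X',M,\tau,b)$. By (28), the five vectors $\omega$, $g-\omega$, $g'-\omega$, $\tau$ and $b$ converge jointly to independent Gaussian vectors. The first has covariance $K\circ(Q-V)$, and the next two have law $\mu=\mathcal N(0,K\circ V)$.

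Let $\mu_n$ be the law of $g-\omega$ given $\mathcal D^+$ under $\mathbb P^\circ$. For bounded continuous $\varphi$, the preceding convergence gives $\mathbb E^\circ\mu_n(\varphi)\to\mu(\varphi)$ and $\mathbb E^\circ\mu_n(\varphi)^2\to\mu(\varphi)^2$. As in [5], it follows that $\mu_n\to\mu$ weakly in probability.

**Step 3: the lower bound.** Return to $\mathbb P$. The shift is $\mathcal D^+$-measurable, so $\Delta_n\ge\mathsf J(F_L(\mathbf h_i^{(L)})\mid\mathcal D^+)$. By (23), the conditional law of $g-\omega$ given $\mathcal D^+$ is proportional to $\Gamma(\omega+\cdot,\tau)\mu_n$. Its normalising constant is the density of $\mathbb P$ with respect to $\mathbb P^\circ$ on $\mathcal D^+$.

The last information is therefore the $\mathbb P^\circ$-expectation of a nonnegative function of $(\mu_n,\omega,\tau,b)$. This function is continuous: $\Gamma$ is bounded in $g$, locally uniformly in $\tau$, and by Lemma B.2, $\mathsf J$ is weakly continuous on uniformly bounded signals. Fatou's lemma for weak convergence gives

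$$\liminf\Delta_n\ge\mathsf J(F_L(H)\mid\omega,\tau,b),\qquad H=g_L+b_L+\sqrt{\epsilon_L}Z,$$

in the limiting Gaussian model (25).

In that model $H$ is standard Gaussian, and its conditional variance is $\epsilon_L+\varsigma$. Here $\varsigma$ is the Schur complement of the leading $(L-1)\times(L-1)$ block of the matrix on the left below:

$$K\circ V+\operatorname{diag}(\epsilon_1,\dots,\epsilon_{L-1},0)\ \succeq\ K\circ\big(V+\epsilon_*(\mathbf I-\mathbf e\mathbf e^\top)\big)\ \succeq\ \beta_Ld\,\mathbf e\mathbf e^\top .$$

The second inequality is the Schur product theorem. Thus $\varsigma\ge\beta_Ld$, and the first claim follows from Lemma 2.1.

**Step 4: the upper bound.** The variable $\omega_L+b_L$ is $\mathcal D$-measurable. Bound the conditional entropy of $F_L(\mathbf h_i^{(L)})+\zeta$ by its cross-entropy against the density, given $\omega_L+b_L$, of

$$F_L\big(\omega_L+b_L+\sqrt{\epsilon_L+\beta_LV_{LL}}\,Z\big)+\zeta .$$

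After averaging over $\zeta$ and $\mathbf z_i^{(L)}$, the integrand is a bounded continuous function of $(\omega_L,g_L,b_L)$. By Step 2 and (25), its expectation tends to $\psi(V_{LL})+\mathsf h(\zeta)$. □

### B.5 Proof of Proposition B.1

Put $A(r)=\max_{0\le d\le1}[\psi(d)-dr/2]$, so that $G_L(0)=\inf_{r\ge0}[G_{L-1}(r)+A(r)]$.

**Upper bound.** Suppose that the shifts vanish, and fix $r\ge0$. By Lemma B.4, almost everywhere,

$$\partial_sU\le\psi(V_{LL})\le A(r)+r\,(\nabla_RU)_{LL}.$$

Integration along $s\mapsto(s,R_0+(1-s)r\mathbf e\mathbf e^\top)$ gives $U(1,R_0)\le U(0,R_0+r\mathbf e\mathbf e^\top)+A(r)$ for almost every $R_0\succ0$. Let $R_0\to0$, use (22), and minimise over $r$.

**Lower bound.** Fix $0<\eta\le\epsilon_*/2$. Let $A_\eta(r)=\max_{0\le d\le1}[\psi(d)-\eta d^2-dr/2]$. Its maximiser $d(r)$ is unique, so $A_\eta$ is continuously differentiable with derivative $-d(r)/2$. Also $A_\eta\ge0$ and $A_\eta\ge A-\eta$. For positive definite matrices define

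$$\mathcal L(B)=A_\eta(B_{LL})+\eta\operatorname{tr}(B+B^{-1}),\qquad \Theta(s,R)=U(s,R)+(1-s)\,\mathcal L\Big(\frac R{1-s}\Big)+\eta^{1/4}s .$$

For any $\bar s\in(0,1)$, the trace term ensures that $\Theta$ attains its minimum over $0\le s\le\bar s$ and $R\succ0$.

Suppose that the minimum is attained with $s>0$, and put $B=R/(1-s)$ and $d=d(B_{LL})$. The concave function $U(s,\cdot)$ is touched from below at $R$ by a differentiable function. It is therefore differentiable there, with

$$V=-2\nabla\mathcal L(B)=d\,\mathbf e\mathbf e^\top-2\eta\mathbf I+2\eta B^{-2}.$$

Since $V\succeq0$ and $2\eta\le\epsilon_*$, the first part of Lemma B.4 applies with $(d-2\eta)_+$. As $\psi$ is Lipschitz, $\partial_s^-U\ge\psi(d)-C\eta$. Since $V\preceq Q$, the same identity gives $\eta\operatorname{tr}B^{-1}\le C\sqrt\eta$. The $s$-derivative of the middle term of $\Theta$ is

$$\langle\nabla\mathcal L(B),B\rangle-\mathcal L(B)=-\psi(d)+\eta d^2-2\eta\operatorname{tr}B^{-1}.$$

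Hence $\partial_s^-\Theta\ge\eta^{1/4}-C\sqrt\eta$, with $C$ independent of $\eta$ and $\bar s$. For small $\eta$ this is positive, which contradicts minimality.

The minimum is thus attained at $s=0$, and by (22) it is at least $G_L(0)-\eta$. Evaluate $\Theta$ at $(\bar s,(1-\bar s)\mathbf I)$, let $\bar s\to1$, and then let $\eta\to0$. This gives $U(1,0)\ge G_L(0)$. □

### B.6 Unbounded activations

Let the shifts vanish, and let $f_\ell,F_\ell$ be Lipschitz but possibly unbounded. Truncate them, and rescale the truncated activations $\tilde f_\ell$ so that $\mathbb E\tilde f_\ell(Z)^2=1$. As the truncation level grows, the Lipschitz constants stay bounded and the functions converge in Gaussian $L^4$.

Drive the original and the truncated network by the same randomness. Induction over the layers gives

$$|\mathbf S-\tilde{\mathbf S}|\le C\Lambda^L\sum_\ell\Big(\big|(f_\ell-\tilde f_\ell)(\tilde{\mathbf h}^{(\ell)})\big|+\big|(F_\ell-\tilde F_\ell)(\tilde{\mathbf h}^{(\ell)})\big|\Big),$$

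with $C$ independent of the truncation level.

At a fixed truncation level, all moments of $\tilde{\mathbf h}_i^{(\ell)}$ are bounded in $n$. Indeed, by (24), $g_\ell$ differs by at most $C\Lambda^{L+1}$ from its counterpart in the modified network, which is conditionally Gaussian with bounded variance. By (26) and the Cauchy–Schwarz inequality, $\limsup_n\mathbb E|\mathbf S-\tilde{\mathbf S}|^2/n$ therefore tends to zero as the truncation level grows. By Lemma B.2, so does the difference of the informations per neuron.

It remains to pass to the limit in (21). By Lemma 2.1, the maximum in (21) is attained at $d=0$ once $r\ge\operatorname{Lip}(F_\ell)^2+t\operatorname{Lip}(f_\ell)^2$. Since $G_{\ell-1}$ is nondecreasing, the infima defining $G_L(0)$ can be restricted to a fixed compact set, and they are attained. On that set the objectives converge uniformly by Lemma B.2. Thus $\mathsf J(\mathbf S\mid\mathcal P)/n\to G_L(0)$ for Lipschitz $f_\ell$ and $F_\ell$.

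Finally, apply this to the network (1) with the noise of its last layer removed, so that this layer has signal share $\beta_L/(1-\epsilon_L)$ and noise share zero. Take $f_0(z)=z$, $F_\ell=0$ for $\ell<L$, and $F_L(z)=z\sqrt{(1-\epsilon_L)/\epsilon_L}$. The observation of layer $L$ is then the vector $\mathbf h^{(L)}/\sigma_n$ of (1), and (21) unfolds to $G_L(0)=\Phi_\nu$. Therefore

$$\frac1n\Big[\mathsf h(\mathbf h^{(L)}\mid\mathcal W)-\mathsf h(\mathbf h^{(L)}\mid\mathbf x,\mathcal W)\Big]\longrightarrow\Phi_1-\Phi_0,$$

which is Theorem 2.2. □
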